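# Pricing Pairwise Labels via Moment Matching in the Statistical Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular learning trains hidden modules on implicit labels, which reveal only which examples in a mini-batch share a class. We ask what it costs to replace full labels with implicit ones in the statistical query model, with $K$ classes and batch size $b$ fixed and the query tolerance $\tau$ tending to zero. Every deterministic full-label learner can be simulated, with roughly doubled error, at a cost of $\tau^{-p(K,b)-o(1)}$ per query. The optimal exponent $p(K,b)$ is finite but grows with $K$.

For pairs and $K\ge3$, it equals $(K-1)(K-2)/2$ up to an additive 4. For $b=K^\theta$ with $0<\theta<1$ and $1/\theta$ not an integer, it follows a staircase, $p=(\lfloor 1/\theta\rfloor+o(1))K$. We determine it up to constant factors for $b=3$ and for all $b\ge\log K$, and it is never below $K/3$. For fixed $b\geq4$, our bounds do not match. The lower bounds hold on noiseless tasks whose classes a small ReLU module can collapse, even when one full label per class is supplied.

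## I. Introduction

How much supervision does a deep network need? Duan, Yu, and Príncipe [1] trained an input module using only whether pairs of examples in a batch belong to the same class. They then trained the output module on one labeled example per class and matched end-to-end accuracy on CIFAR-10. They observed that this supervision is strictly weaker than full labels when the batch is smaller than the training set, and they concluded that it is nevertheless equally informative.

Later theory supports this conclusion for two classes [2], [3]. Those results show that the optimum of a pairwise objective is a good classifier. They do not say how hard that optimum is to find, and they leave more than two classes open.

In this paper, we study how far the conclusion extends once the work of learning is counted. We use the statistical query (SQ) model [4], which covers gradient methods that tolerate small errors in their gradients [5]. Suppose that some such method succeeds with full labels. Can implicit labels do the same job, and at what cost?

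The answer comes from a moment problem. The correlations between a list of features and the $K$ classes form $K$ points, one per class. Full labels reveal these points, whereas batches of size $b$ reveal only their moments up to order $b$. We show that it suffices to try every configuration of points with the observed moments, and that on some tasks this search is unavoidable.

Our contributions are as follows.

- We simulate any deterministic full-label SQ learner using implicit labels, with no assumption on the data distribution. For each fixed $K$, the overhead is polynomial in the inverse tolerance. (Sec. III)
- For $K\ge3$, we construct tasks on which the degree of this polynomial must grow with $K$, whatever the architecture, proxy objective, or fixed batch size. (Sec. IV)
- We determine the optimal degree up to an additive constant for pairs, and up to constant factors for $b=3$ and $b\ge\log K$. We also find its leading constant for $b=K^\theta$ with $0<\theta<1$ and $1/\theta$ not an integer. (Sec. V)

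## II. Notations and Background

### A. Notations

Bold lower-case letters denote vectors, and bold capitals denote matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_*$ is the nuclear norm. Logarithms are to base 2. The letters $C,c$ denote positive constants that depend only on $K$ and $b$ and may change between lines.

The *moments of order $l$* of a matrix $\mathbf V\in\mathbb R^{K\times r}$ are the numbers
$$\sum_{a=1}^K V_{ai_1}\cdots V_{ai_l},\qquad i_1,\dots,i_l\in[r].$$
There are $\binom{r+k}{k}-1$ distinct moments of orders $1,\dots,k$.

A *task* is a distribution of $(x,y)$ on $\mathcal X\times[K]$. Implicit labels do not name the classes, so we measure the error of $h:\mathcal X\to[K]$ after the best relabeling:
$$\operatorname{err}(h)=\min_{\sigma:[K]\to[K]}\Pr\big(\sigma(h(x))\ne y\big).$$

### B. Full and Implicit Labels as Queries

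For a function $\phi:\mathcal X\to[-1,1]$, define $\mathbf u(\phi)\in\mathbb R^K$ by
$$(\mathbf u(\phi))_a=\mathbb E\big[\phi(x)\mathbb 1\{y=a\}\big].$$
Note that $\|\mathbf u(\phi)\|\le1$. A *full-label query* of tolerance $\tau$ submits $\phi$ and receives an arbitrary vector within distance $\tau$ of $\mathbf u(\phi)$. This is the usual SQ model, up to factors of $K$.

A *$(Q,\tau)$-learner* is a deterministic procedure that makes at most $Q\ge1$ such queries, adaptively, and outputs a classifier whatever answers it receives. It *attains error $\epsilon$* on a task if its output has error at most $\epsilon$ whenever all answers are within tolerance.

A *batch* consists of $b$ independent examples. It is observed as $(x_1,\dots,x_b,\Pi)$, where $\Pi$ is the partition of $[b]$ by equality of labels. Knowing $\Pi$ is the same as knowing all pairwise labels in the batch. A *batch query* of tolerance $\rho$ submits a function of $(x_1,\dots,x_b,\Pi)$ with values in $[-1,1]$ and receives its expectation to within $\rho$.

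A *batch learner* makes at most $Q'\ge1$ batch queries of tolerance $\rho$ and may be randomized. Its *cost* is $Q'/\rho^2$. Up to a logarithmic factor, this is the number of batches used if each query is answered by a fresh sample average.

## III. Simulating Full Labels With Implicit Labels

### A. Goal and an Idea

Define the *price exponent* $p(K,b)$ as the infimum of all $\kappa$ with the following property. For all sufficiently small $\tau$, every $(Q,\tau)$-learner on every domain can be replaced by a batch learner of cost at most $Q\tau^{-\kappa}$. On every task where the original learner attains error $\epsilon$, the replacement must reach error at most $2\epsilon+\tau$ with probability at least $1/2$.

The original learner costs $Q\tau^{-2}$ in the same units. The exponent is nonincreasing in $b$, since a query can ignore part of a batch.

Our starting point is the following identity, which holds for $l\le b$ by independence:
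$$\mathbb E\Big[\mathbb 1\{y_1=\dots=y_l\}\prod_{i=1}^l\phi_i(x_i)\Big]=\sum_{a=1}^K\prod_{i=1}^l(\mathbf u(\phi_i))_a.\tag{1}$$
The case $l=2$ gives all inner products between the vectors $\mathbf u(\phi)$. We can therefore express the answer to a new query as a linear combination of the unknown answers to a few *pivot* queries. It remains to guess the answers to the pivots, and Eq. (1) supplies their moments.

### B. Main Result

For $j\ge1$, let
$$t_j=\max\Big\{t\ge0:\binom{t+j}{j}\le K\Big\}.$$
All proofs are given in the Appendix.

**Theorem III.1.** *Let $K,b\ge2$ and $0<\tau\le1/2$. Choose $(D,m)$ in one of the following ways:*

1. *$D=\binom{K-1}{2}$ and $m=2$;*
2. *$D=Kt_j$ and $m=2j(t_j+1)$, for an integer $1\le j\le b/2$.*

*For every $(Q,\tau)$-learner $\mathcal A$, there is a deterministic batch learner that makes at most $CQ\tau^{-D}\log(1/\tau)$ queries of tolerance $c\tau^m$. It has error at most $2\epsilon+\tau$ on every task where $\mathcal A$ attains error $\epsilon$. In particular, $p(K,b)\le D+2m$.*

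**Remark:** The classes may overlap or be imbalanced. No rank or separation condition is imposed.

The first exponent is the dimension of the group of orthogonal maps of $\mathbb R^K$ that fix the all-ones vector. For two classes this group has just two elements, so the phenomenon studied here does not appear in the binary theory.

The second exponent comes from positivity. If a polynomial of degree $j$ vanishes on the true $K$ points, then its square forces it to vanish on every configuration with the same moments up to order $2j$. This confines each point to a set of dimension at most $t_j$.

### C. From Theory to Algorithm

Put $j=1$ in case 1 of the theorem, and set
$$R=2\sqrt{K+1},\qquad \lambda=\frac{\tau^2}{8R^2},\qquad \rho=\frac{\tau^m}{800R^2K^2}.$$
The algorithm keeps $K$ pivots $\psi_1,\dots,\psi_K$, initially all zero. Let $\mathbf U\in\mathbb R^{K\times K}$ be the unknown matrix with columns $\mathbf u(\psi_i)$. The *potential* of the pivots is $\det(\mathbf U^\top\mathbf U+\lambda\mathbf I)$.

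**Listing candidates.** Estimate the moments of $\mathbf U$ up to order $2j$ using Eq. (1). Let $\mathcal F$ be the set of matrices in $[-1,1]^{K\times K}$ whose moments are within $\rho$ of these estimates. Choose a maximal subset of $\mathcal F$ with pairwise distances at least $\tau/(2R)$.

**Running the learner.** Run $\mathcal A$ once for each candidate $\mathbf W$ in this subset. When it asks $\phi$, estimate the symmetric Gram matrix of $\mathbf u(\psi_1),\dots,\mathbf u(\psi_K),\mathbf u(\phi)$.

- If replacing some pivot by $\phi$ at least triples the estimated potential, make the replacement and restart from the listing step.
- Otherwise, let $\hat{\mathbf c}$ minimize the estimate of $\|\mathbf u(\phi)-\mathbf U\mathbf c\|^2$ over $\|\mathbf c\|\le R$, and answer $\mathbf W\hat{\mathbf c}$.

**Selecting a classifier.** Once all runs finish without a restart, return the output $h$ with the largest estimate of
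$$S(h)=\sum_{k=1}^K\big\|\mathbf u(\mathbb 1\{h=k\})\big\|.$$

This procedure removes the need for full labels. It does not remove any backpropagation that $\mathcal A$ performs internally.

## IV. A Lower Bound for Every Batch Size

### A. The Construction

Let $\mathcal V$ be a set of $N$ matrices in $[-\tfrac12,\tfrac12]^{K\times r}$. Give each $\mathbf V\in\mathcal V$ its own nonzero key $\mathbf s_{\mathbf V}\in\{0,1\}^n$, where $n=\lceil\log(N+1)\rceil$. Identify the classes with $\mathbb Z_K$.

In the task indexed by $\mathbf V$, an input is $x=(z,\boldsymbol\omega)$. The vector $\boldsymbol\omega$ is uniform on $\mathbb Z_K^n$, and
$$y=\langle\mathbf s_{\mathbf V},\boldsymbol\omega\rangle\bmod K.$$
The *hint* $z\in[r]\times\{\pm1\}$ is drawn according to
$$\Pr\big(z=(i,\beta)\mid\boldsymbol\omega\big)=\frac{1+\beta V_{yi}}{2r}.\tag{2}$$

With full labels, the class means of the hint reveal $\mathbf V$, and hence the key. We shall choose matrices with matching moments, so that the hints in a batch do not reveal it.

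### B. Main Result

Define
$$d(K,b)=\max_{r\ge0}\Big[Kr-\binom{r+b}{b}+1\Big]=\sum_{i\ge1}\Big(K-\binom{i+b-1}{b-1}\Big)_+.$$
This is the largest excess of matrix entries over moment constraints. In particular, $d(K,2)=\binom{K-1}{2}$.

**Theorem IV.1.** *Let $K\ge3$ and $b\ge2$. Let $\kappa$ be the largest of*
$$d(K,b),\qquad K/3,\qquad\text{and, if $b$ is odd,}\quad d(\lfloor K/2\rfloor,b-1).$$
*For every sufficiently small $\tau$, there is a finite family of tasks with balanced classes and deterministic labels such that:*

1. *One nonadaptive $(K,\tau)$-learner attains error $0$ on all of them.*
2. *Any batch learner that reaches error below $1-2/K$ with probability at least $1/2$ on each of them has cost at least $c\tau^{-\kappa}$. This holds even if it also receives one random labeled example from each class.*

*In particular, $p(K,b)\ge\kappa$.*

### C. Applicability of the Main Results

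*1) Gradient-based training.* Suppose that gradient coordinates lie in $[-1,1]$. One coordinate of the population gradient of a classification loss can be computed to within $K\tau$ from $K$ full-label queries. Theorem III.1 therefore applies to end-to-end training, from a fixed initialization, that tolerates such errors.

Every proxy objective in [1] is a function of a batch and its partition, so its gradient coordinates are batch queries. Theorem IV.1 therefore applies to modular training with approximate population gradients, followed by fitting the output module on one example per class.

*2) The proxy optimum is attainable.* In our tasks, the label is a function of the single integer $\langle\mathbf s_{\mathbf V},\boldsymbol\omega\rangle\in[0,nK]$. By piecewise linear interpolation, a ReLU layer of width $nK$ followed by an affine layer outputs the one-hot label exactly. With the ReLU feature map, this module has kernel value 1 within classes and the minimum value 0 between classes. This is the separation required in [1, Theorem IV.1].

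*3) The pairwise labels contain enough information.* Two distinct keys give independent uniform labels, as shown in the Appendix. They disagree on a random pairwise label with probability $2(K-1)/K^2$. Hence $O(K\log N)$ labeled pairs identify the key with high probability, and the obstacle is finding it.

*4) Learners that see individual examples.* SQ lower bounds do not cover all algorithms, or even high-precision mini-batch gradient descent [6]. Our keys can in fact be found by linear algebra. The next result shows that the search is unavoidable for arbitrary algorithms when the labeling functions are black boxes.

**Proposition IV.2.** *Suppose that the $N$ matrices in $\mathcal V$ have identical moments up to order $b$. Replace the keyed functions by independent uniformly random tables $f_{\mathbf V}:\Omega\to[K]$, with $\omega$ uniform on $\Omega$, and draw the task index uniformly. An algorithm receives $T$ batches, $L$ independent labeled examples, and a test input, and it reads at most $q$ table entries. Then it predicts the test label with probability at most*
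$$\frac{3}{2K}+\Big(\frac32\Big)^{L+1}\frac qN+\frac{(Tb+L+1)^2}{|\Omega|}.$$

When $d(K,b)>0$, the proof of Theorem IV.1 supplies such a family with $N\ge c\tau^{-d(K,b)}$. As $|\Omega|\to\infty$, the full-label learner still identifies the correct table, and it reads no entries to do so.

## V. The Price as a Function of the Batch Size

Combining the two theorems gives the following picture. In each statement, $\tau\to0$ is taken before $K\to\infty$.

**Corollary V.1.** *Let $K\ge3$.*

1. *For pairs,*
$$\binom{K-1}{2}\le p(K,2)\le\binom{K-1}{2}+4.$$
2. *For fixed $j\ge1$ and $b\in\{2j,2j+1\}$,*
$$\Omega\big(K^{1+1/(2j-1)}\big)\le p(K,b)\le O\big(K^{1+1/j}\big).$$
*In particular, $p(K,3)=\Theta(K^2)$.*
3. *For all $b\ge\log K$, with absolute implied constants,*
$$p(K,b)=\Theta\Big(K+\frac{K\log K}{\log(2b/\log K)}\Big).$$
4. *If $b=K^{\theta+o(1)}$, where $0<\theta<1$ and $1/\theta$ is not an integer, then*
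$$p(K,b)=\big(\lfloor1/\theta\rfloor+o(1)\big)K.$$

The exponent thus falls by about $K$ as the batch size passes each of $\dots,K^{1/4},K^{1/3},K^{1/2}$. It is $O(K)$ exactly when $b\ge K^{\Omega(1)}$. No batch size depending on $K$ alone makes the overhead polynomial in $K$ and $1/\tau$ jointly.

## VI. Related Work

### A. Learning From Pairwise Labels

For two classes, the statistical sufficiency of pairwise labels was studied in [2], [3], [7]. Hsu et al. [8] gave a practical multiclass method. Tosh et al. [9] showed that pairwise predictors recover topic posterior information up to a linear map. Nguyen et al. [10] proved identifiability of class memberships under geometric conditions. These works concern what the optimum of a pairwise objective determines. In comparison, we bound the cost of reaching a good classifier.

### B. Statistical Queries Under Weak Supervision

Kearns [4] simulated statistical queries from noisy labels. The closest multiclass result is that of Fotakis et al. [11], who simulated them from information-preserving coarse labels with overhead polynomial in $K$ and $1/\tau$. Theorem IV.1 rules out an SQ simulation of that strength from implicit labels.

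In binary co-training, a weak predictor on one view supplies noisy labels for the other [12], and for halfspaces this predictor can be guessed [13]. Our pivots can be seen as a multiclass version of that idea.

### C. Mixtures From Grouped Observations

Eq. (1) is the standard moment identity for multi-view mixtures. Three views identify a mixture under a full-rank assumption [14]. Without such assumptions, groups of size $2K-1$ are necessary and sufficient [15], [16]. The rescaling behind our bound $K/3$ is familiar from lower bounds for mixture estimation [17]. In that literature, matching moments makes a model statistically hard to identify. Our hard tasks are identifiable from few pairs, and the size of the moment ambiguity instead controls the cost of the search.

### D. Techniques

The orthogonality argument for SQ lower bounds is due to Blum et al. [18]. Hiding a key in the data is a standard way to separate learning models; see, e.g., [19]. Swapping pivots to increase a determinant follows the barycentric spanners of Awerbuch and Kleinberg [20]. Counting grid cells through connected components of sections is Vitushkin's method [21].

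## VII. Conclusions

In the SQ model, implicit labels can replace full labels at polynomial cost for every fixed number of classes. In the worst case, the degree of that polynomial is quadratic in the number of classes for pairs and triples, and at least linear for every fixed batch size.

Our bounds do not match for $4\le b\ll\log K$. For example, $p(K,4)$ lies between the orders $K^{4/3}$ and $K^{3/2}$. The hard tasks are also constructed for the purpose, so they do not conflict with the experiments in [1]. It would be useful to know which properties of natural data keep the moment ambiguity small.

## Appendix

### 1. Proving Theorem III.1

We use three published facts.

- **(F1)** For positive semidefinite $\mathbf S,\mathbf T$, we have $\|\mathbf S-\mathbf T\|^2\le\|\mathbf S^2-\mathbf T^2\|_*$ [22].
- **(F2)** Let $P$ be a polynomial in $k$ variables of degree at most $j$ whose largest coefficient has magnitude 1. Then $\{\mathbf z\in[-1,1]^k:|P(\mathbf z)|\le\eta\}$ has volume at most $C_{k,j}\eta^{1/j}$ [23].
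- **(F3)** Consider a subset of $\mathbb R^k$ defined by $s$ weak polynomial inequalities of degree at most $j$. Its number of connected components is bounded in terms of $k,s,j$ [24].

**Lemma A.1.** *Every candidate list has at most $C\tau^{-D}$ elements.*

*Proof.* Every $\mathbf W\in\mathcal F$ has moments within $2\rho$ of those of $\mathbf U$, up to order $2j$. A set of diameter $C\tau$ contains a bounded number of candidates. It therefore suffices to cover $\mathcal F$ by $C\tau^{-D}$ such sets.

**Case 1.** Write $\mathbf W=\mathbf 1\bar{\mathbf w}^\top+\mathbf A$ and $\mathbf U=\mathbf 1\bar{\mathbf u}^\top+\mathbf B$, where the columns of $\mathbf A,\mathbf B$ lie in $\mathbf 1^\perp$. The first moments give $\|\bar{\mathbf w}-\bar{\mathbf u}\|\le C\rho$. Since $\mathbf A^\top\mathbf A=\mathbf W^\top\mathbf W-K\bar{\mathbf w}\bar{\mathbf w}^\top$, the second moments give $\|\mathbf A^\top\mathbf A-\mathbf B^\top\mathbf B\|_*\le C\rho$.

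Put $\mathbf S=(\mathbf A^\top\mathbf A)^{1/2}$ and $\mathbf T=(\mathbf B^\top\mathbf B)^{1/2}$. Polar decomposition gives $\|\mathbf A\mathbf B^\top\|_*=\|\mathbf S\mathbf T\|_*\ge\operatorname{tr}(\mathbf S\mathbf T)$. Minimizing over orthogonal maps $\mathbf O$ of $\mathbf 1^\perp$ and using (F1), we get
$$\min_{\mathbf O}\|\mathbf A-\mathbf O\mathbf B\|^2=\|\mathbf A\|^2+\|\mathbf B\|^2-2\|\mathbf A\mathbf B^\top\|_*\le\|\mathbf S-\mathbf T\|^2\le C\tau^2.$$
Thus $\mathcal F$ lies within $C\tau$ of a $C$-Lipschitz image of $O(K-1)$. This group is a compact manifold of dimension $\binom{K-1}{2}$, which gives the required cover.

**Case 2.** Write $t=t_j$, and note that $t+1\le K$. For each $I\subseteq[K]$ of size $t+1$, the polynomials of degree at most $j$ in the variables indexed by $I$ form a space of dimension $\binom{t+1+j}{j}>K$. Hence some nonzero $P_I$ in this space vanishes on all $K$ rows of $\mathbf U$. Scale it so that its largest coefficient has magnitude 1.

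The sum of $P_I^2$ over the rows of a matrix is an affine function of its moments up to order $2j$, with bounded coefficients. This sum is zero for $\mathbf U$, so it is at most $C\rho$ for every $\mathbf W\in\mathcal F$. Every row of such a $\mathbf W$ therefore lies in the compact set
$$Z=\big\{\mathbf z\in[-1,1]^K:\ |P_I(\mathbf z)|\le C\tau^{j(t+1)}\text{ for all }I\big\}.$$
It suffices to cover $Z$ by $C\tau^{-t}$ cubes of side $\tau$, since we can then take products over the $K$ rows.

Let $Z_J$ be the projection of $Z$ onto the coordinates in $J\subseteq[K]$. Choose $\lfloor|J|/(t+1)\rfloor$ disjoint subsets of $J$ of size $t+1$, and apply (F2) to each. This gives
$$\tau^{-|J|}\operatorname{vol}(Z_J)\le C\tau^{-|J|+(t+1)\lfloor|J|/(t+1)\rfloor}\le C\tau^{-t}.\tag{3}$$

Take a grid of side $\tau$ with a uniformly random shift. A *grid flat* is obtained by fixing the coordinates in some set $J$ at grid values, with $J=\emptyset$ giving the whole space. For each $J$, the expected number of such flats that meet $Z$ is the left side of Eq. (3), interpreted as 1 when $J=\emptyset$. We can therefore fix a shift for which at most $C\tau^{-t}$ grid flats meet $Z$.

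For each closed grid cube meeting $Z$, choose a face $G$ of minimum dimension that meets $Z$, possibly the cube itself. The relative boundary of $G$ misses $Z$. Hence the relative interior of $G$ contains an entire connected component of $Z\cap\operatorname{aff}(G)$.

Charge the cube to this flat and this component. Together they determine $G$, so they are charged at most $2^K$ times. By (F3), each flat has at most $C$ components. Thus at most $C\tau^{-t}$ cubes meet $Z$. ∎

**Lemma A.2.** *The algorithm restarts at most $K\log(1+1/\lambda)$ times. Whenever it answers a query $\phi$, it has $\|\mathbf u(\phi)-\mathbf U\hat{\mathbf c}\|\le\tau/2$.*

*Proof.* An estimated $K\times K$ Gram matrix has error at most $K\rho\le\lambda/(100K)$ in operator norm. Each estimated potential therefore lies between $(1-1/(100K))^K$ and $(1+1/(100K))^K$ times the true one.

It follows that each replacement at least doubles the true potential. It also follows that, when no replacement is made, none would multiply the true potential by more than 4. The potential starts at $\lambda^K$ and is at most $(1+\lambda)^K$ by Hadamard's inequality. This proves the first claim.

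For the second claim, let $\mathbf u_1,\dots,\mathbf u_K$ be the columns of $\mathbf U$, and put $\mathbf u=\mathbf u_{K+1}=\mathbf u(\phi)$. Define
$$\mathbf B=\mathbf U\mathbf U^\top+\lambda\mathbf I,\qquad \mathbf M=\mathbf B+\mathbf u\mathbf u^\top,\qquad \ell_i=\mathbf u_i^\top\mathbf M^{-1}\mathbf u_i.$$
The potential obtained by omitting $\mathbf u_i$ from the $K+1$ vectors is $(1-\ell_i)\det\mathbf M$. Since $\sum_i\ell_i\le K$, one of these potentials is at least $\det\mathbf M/(K+1)$. All of them are at most $4\det\mathbf B$. Therefore
$$1+\mathbf u^\top\mathbf B^{-1}\mathbf u=\frac{\det\mathbf M}{\det\mathbf B}\le4(K+1)=R^2.$$

The vector $\mathbf c=\mathbf U^\top\mathbf B^{-1}\mathbf u$ satisfies $\mathbf u-\mathbf U\mathbf c=\lambda\mathbf B^{-1}\mathbf u$, and so
$$\|\mathbf c\|^2+\lambda^{-1}\|\mathbf u-\mathbf U\mathbf c\|^2=\mathbf u^\top\mathbf B^{-1}\mathbf u\le R^2.$$
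On the ball of radius $R$, the squared residual is estimated to within $(K+1)\rho(1+R^2)$. Hence
$$\|\mathbf u-\mathbf U\hat{\mathbf c}\|^2\le R^2\lambda+2(K+1)\rho(1+R^2)\le2R^2\lambda=\tau^2/4.\qquad∎$$

*Proof of Theorem III.1.* Each simulated query, each listing step, and each estimate of $S$ uses at most $C$ batch queries. The two lemmas then give the stated query count.

Consider the final round. Since $\mathbf U\in\mathcal F$, maximality of the list gives a candidate $\mathbf W$ within $\tau/(2R)$ of $\mathbf U$. By Lemma A.2, every answer in its run satisfies
$$\|\mathbf W\hat{\mathbf c}-\mathbf u(\phi)\|\le R\|\mathbf W-\mathbf U\|+\tau/2\le\tau.$$
That run therefore outputs a classifier of error at most $\epsilon$.

It remains to analyze the selection step. Every vector $\mathbf v$ satisfies
$$\|\mathbf v\|_\infty\le\|\mathbf v\|\le\sqrt{\|\mathbf v\|_\infty\|\mathbf v\|_1}\le\tfrac12\big(\|\mathbf v\|_\infty+\|\mathbf v\|_1\big).$$
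Apply this to the vectors $\mathbf u(\mathbb 1\{h=k\})$. Their maximum norms sum to $1-\operatorname{err}(h)$, and their 1-norms sum to 1. Hence
$$1-\operatorname{err}(h)\le S(h)\le1-\tfrac12\operatorname{err}(h).$$
Eq. (1) estimates each squared norm to within $\rho$. Taking square roots of positive parts estimates $S(h)$ to within $K\sqrt\rho$. The selected classifier thus has error at most $2\epsilon+4K\sqrt\rho\le2\epsilon+\tau$. ∎

### 2. Proving Theorem IV.1

Throughout this part, $r\le K$. Let $H_{\mathbf V}$ be the law of $(z_1,\dots,z_b,\Pi)$ in the task indexed by $\mathbf V$.

**Lemma A.3.** *If the moments of $\mathbf V$ and $\mathbf V'$ up to order $b$ differ by at most $\eta$, then $\|H_{\mathbf V}-H_{\mathbf V'}\|_1\le C\eta$.*

*Proof.* By Eq. (2), the probability of hints $(i_l,\beta_l)_{l\le b}$ and partition $\Pi$ is
$$(2rK)^{-b}\sum_{(a_1,\dots,a_b)}\ \prod_{l=1}^b(1+\beta_lV_{a_li_l}),$$
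where the sum assigns distinct classes to the blocks of $\Pi$.

By Möbius inversion on partitions, this sum is a fixed integer combination of sums that assign unrestricted classes to the blocks of coarser partitions. Each unrestricted sum is a product, over blocks $B$, of the terms $\sum_a\prod_{l\in B}(1+\beta_lV_{ai_l})$. These terms are affine in the moments up to order $b$. Every probability is thus a fixed polynomial in moments that range over a bounded set, and the claim follows. ∎

**Lemma A.4.** *Suppose that the moments up to order $b$ of any two matrices in $\mathcal V$ differ by at most $\eta$, and that $N\ge C$. A batch learner as in Theorem IV.1(2) has cost at least $c\min\{N,\eta^{-2}\}$.*

*Proof.* We first check that distinct keys give independent uniform labels. Let $\mathbf s\ne\mathbf s'$ be nonzero binary vectors. After exchanging them if necessary, there are coordinates $i,k$ with $s_i=1$, $s_i'=0$, and $s_k'=1$. The corresponding $2\times2$ minor equals 1. Hence $\boldsymbol\omega\mapsto(\langle\mathbf s,\boldsymbol\omega\rangle,\langle\mathbf s',\boldsymbol\omega\rangle)$ is a homomorphism onto $\mathbb Z_K^2$, as required.

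**One query distinguishes few tasks.** Let $P_{\mathbf V}$ be the law of a whole batch. Let $P^0_{\mathbf V}$ be the product of $H_{\mathbf V}$ and the uniform law of $\boldsymbol\omega_1,\dots,\boldsymbol\omega_b$. Let $\mu$ be uniform over all hints, partitions, and vectors $\boldsymbol\omega_l$, and define
$$g_{\mathbf V}=\frac{d(P_{\mathbf V}-P^0_{\mathbf V})}{d\mu}.$$
Eq. (2) gives $|g_{\mathbf V}|\le C$. For fixed hints and partition, $g_{\mathbf V}$ is a mean-zero function of the labels $\langle\mathbf s_{\mathbf V},\boldsymbol\omega_l\rangle$, $l\le b$. The functions $g_{\mathbf V}$ are therefore orthogonal in $L^2(\mu)$. For every query $\Phi$, Bessel's inequality gives
$$\sum_{\mathbf V}\big(\mathbb E_{P_{\mathbf V}}\Phi-\mathbb E_{P^0_{\mathbf V}}\Phi\big)^2\le C.\tag{4}$$

Fix $\mathbf V_0\in\mathcal V$, and call $\mathbb E_{P^0_{\mathbf V_0}}\Phi$ the *reference answer*. By Lemma A.3, it is within $C_0\eta$ of $\mathbb E_{P^0_{\mathbf V}}\Phi$ for every $\mathbf V$, where $C_0$ is a constant.

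If the learner's tolerance satisfies $\rho<2C_0\eta$, its cost is already at least $c\eta^{-2}$. Assume otherwise. By Eq. (4), the reference answer to any given query is then within tolerance for all but $C/\rho^2$ tasks.

**One classifier is accurate on few tasks.** Fix $h$, and let $\nu$ be uniform on the input space. Put
$$e_{ka}(\mathbf V)=\nu\big(h=k,\ \langle\mathbf s_{\mathbf V},\boldsymbol\omega\rangle=a\big)-\nu(h=k)/K.$$
For fixed $a$, the functions $\mathbb 1\{\langle\mathbf s_{\mathbf V},\boldsymbol\omega\rangle=a\}-1/K$ are orthogonal and have squared norm at most $1/K$. Bessel's inequality gives $\sum_{\mathbf V}e_{ka}(\mathbf V)^2\le\nu(h=k)/K$. Summing yields $\sum_{\mathbf V}\sum_{k,a}e_{ka}(\mathbf V)^2\le1$.

The input law of each task has density at most $3/2$ with respect to $\nu$. On the task $\mathbf V$, we therefore have
$$1-\operatorname{err}(h)\le\frac32\bigg(\frac1K+\Big(K\sum_{k,a}e_{ka}(\mathbf V)^2\Big)^{1/2}\bigg).$$
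This can exceed $2/K$ only if $\sum_{k,a}e_{ka}(\mathbf V)^2>1/(9K^3)$, which happens for at most $9K^3$ tasks.

**Combining the two counts.** Let the oracle return the reference answer whenever it is within tolerance, and the exact answer otherwise. Fix the learner's randomness and its $K$ labeled examples, and run it on reference answers. Call a task *exceptional* if some answer in this run is out of tolerance, or if the output has error below $1-2/K$. There are at most $CQ'/\rho^2+9K^3$ exceptional tasks, and the learner fails on every other task.

In each task, the $K$ labeled inputs have joint density at most $(3K/2)^K$ with respect to $\nu^K$. The success probability, averaged over tasks, is therefore at most
$$\Big(\frac{3K}{2}\Big)^K\,\frac{CQ'/\rho^2+9K^3}{N}.$$
For large $N$, this can reach $1/2$ only if $Q'/\rho^2\ge cN$. ∎

**Lemma A.5.** *Let $K',r,k\ge1$, and suppose that $\Delta=K'r-\binom{r+k}{k}+1>0$. For all small $\xi$, there are $\Omega(\xi^{-\Delta})$ matrices in $(-\frac12,\frac12)^{K'\times r}$ with pairwise distances at least $\xi$ and identical moments up to order $k$. The implied constant depends only on $K',r,k$.*

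*Proof.* The moment map is smooth and has $\binom{r+k}{k}-1$ coordinates. Its rank is locally constant near a point where that rank is maximal. By the constant rank theorem, the level set through such a point contains a smoothly embedded closed $\Delta$-dimensional cube. The embedding is bi-Lipschitz, so the image of a grid of spacing proportional to $\xi$ has the required properties. ∎

*Proof of Theorem IV.1.* For $i\in[r]$, let $\phi_i(x)=\beta$ if the hint is $(i,\beta)$, and $\phi_i(x)=0$ otherwise. Then $(\mathbf u(\phi_i))_a=V_{ai}/(Kr)$. These $r$ queries determine $\mathbf V$ to within $Kr^{3/2}\tau$.

Put $\xi=3Kr^{3/2}\tau$. If the matrices in $\mathcal V$ are at least $\xi$ apart, the nearest one is the correct one, and its key gives error zero. It remains to choose such a family for each of the three exponents and apply Lemma A.4. Exponents equal to zero can be ignored, since $\kappa\ge K/3$.

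**The exponent $d(K,b)$.** Apply Lemma A.5 with $K'=K$, $k=b$, and a maximizing $r$, which can be taken to be at most $K$. This gives $N\ge c\tau^{-d(K,b)}$ and $\eta=0$.

**The exponent for odd $b$.** Apply Lemma A.5 with $K'=\lfloor K/2\rfloor$, $k=b-1$, and a maximizing $r$. To each matrix, append the negatives of its rows, and a zero row if $K$ is odd. All odd moments vanish, and all even moments up to order $b$ agree. Hence $\eta=0$ and $N\ge c\tau^{-d(\lfloor K/2\rfloor,b-1)}$.

**The exponent $K/3$.** Take $K'=K$, $r=1$, and $k=\lfloor K/2\rfloor$, so that $\Delta=\lceil K/2\rceil$. Apply Lemma A.5 with separation $\xi\tau^{-1/3}$, and then multiply every matrix by $\tau^{1/3}$. The resulting family is $\xi$-separated, and
$$N\ge c\tau^{-2\Delta/3}\ge c\tau^{-K/3}.$$
Its moments agree up to order $k$, and every higher moment has magnitude at most $K\tau^{(k+1)/3}$. We may thus take $\eta=2K\tau^{(k+1)/3}$, for which $\eta^{-2}\ge c\tau^{-K/3}$.

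Finally, a simulation in the sense of Sec. III-A would have error at most $\tau<1-2/K$ on these tasks. Hence $p(K,b)\ge\kappa$. ∎

### 3. Proving Proposition IV.2

Consider an ideal experiment in which all labels are uniform and independent of each other, of the points $\omega$, and of the tables. Hints are still drawn from the labels by Eq. (2).

Except with probability $(Tb+L+1)^2/|\Omega|$, the sampled points $\omega$ are distinct. In that case, overwriting $f_{\mathbf V}$ at these points with their labels produces the real experiment. The two executions then agree unless the algorithm reads from $f_{\mathbf V}$.

In the ideal experiment, Lemma A.3 with $\eta=0$, whose proof in that case works for any $r$, shows that the batches and tables are independent of $\mathbf V$. The other $L+1$ examples have density at most $(3/2)^{L+1}$ with respect to the uniform law. Hence the algorithm reads from $f_{\mathbf V}$ with probability at most $(3/2)^{L+1}q/N$.

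Even given $\mathbf V$, only the test hint carries information about the ideal test label. The ideal accuracy is therefore at most
$$\sum_z\max_a\Pr(z,\,y=a\mid\mathbf V)\le\frac{3}{2K}.$$
Adding the three terms proves the claim. ∎

### 4. Proving Corollary V.1

Part 1 follows directly from the two theorems.

For part 2, fix $j$. Then $t_j=O(K^{1/j})$, and the sum defining $d(\lfloor K/2\rfloor,2j)$ has $\Omega(K^{1/(2j-1)})$ terms of size $\Omega(K)$. The theorems and the inequality $p(K,2j)\ge p(K,2j+1)$ give the claim.

For part 3, put $\ell=\log K$, $v=2b/\ell\ge2$, and $g=\ell/\log v$. We must show that $p(K,b)=\Theta(K(1+g))$.

For the lower bound, let $r=\lfloor g/16\rfloor\le b$. The function $s\mapsto(2\mathrm eb/s)^s$ is increasing on $(0,2b]$. If $r\ge1$, then
$$\binom{r+b}{b}\le\Big(\frac{2\mathrm eb}{r}\Big)^r\le(16\mathrm e\,v\log v)^{g/16}\le v^{g/2}=\sqrt K.$$
Thus $d(K,b)\ge Kr/2$. Together with $p\ge K/3$, this proves the lower bound.

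For the upper bound, take $j=\min\{\lfloor b/2\rfloor,K\}$ and $t=t_j$, so that $p\le5K(t+1)$. If $t=0$, we are done. Otherwise $j<K$, and so $j\ge b/3\ge\ell/3$. We use
$$K\ge\binom{t+j}{j}\ge\max\big\{(1+t/j)^j,\ (1+j/t)^t\big\}.$$
The first term gives $t\le7j$. The second then gives $(8/7)^t\le K$, so $t\le6\ell$ and $j/t\ge v/36$. Using the second term again yields $t\le\ell/\log(1+v/36)=O(g)$.

For part 4, let $r=\lfloor1/\theta\rfloor$, so that $r\theta<1<(r+1)\theta$. Then $\binom{r+b}{b}=o(K)$, which gives $p\ge d(K,b)\ge Kr-o(K)$. With $j=\lfloor b/2\rfloor$, we have $\binom{r+1+j}{j}>K$ for large $K$, so $t_j\le r$. Hence $p\le Kr+4j(r+1)=Kr+o(K)$. ∎
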